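# Does Warm-up Preserve the Condition That Justifies It? An Answer for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis, Islamov and Lucchi derive learning-rate warm-up from $(H_0,H_1)$-smoothness, an affine bound on the curvature in terms of the loss. For deep linear networks, their global bound assumes balanced weights, which gradient descent does not preserve. We ask which curvature–loss laws remain true along the run that they prescribe. Affine laws with large enough constants do, from every balanced initialization. For scalar outputs and non-isotropic inputs, no law of slower growth does, although a sublinear law holds at all balanced points. The same mechanism gives nearly tight iteration bounds on a fixed network of depth $\ell$ with initial suboptimality $\Delta$. Every stable, loss-monotone run with non-increasing step-sizes needs $\Omega(\Delta)$ iterations, even if tuned in hindsight. The loss-driven warm-up needs $O(\Delta^{1/\ell})$, and a two-stage schedule needs $O(\Delta^{1/(2\ell-1)}\log\Delta)$. The last exponent is optimal in the worst case over the data.

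## 1 Introduction

A loss $f$ is $(H_0,H_1)$-smooth if $\|\nabla^2f\|_2\le H_0+H_1(f-f^*)$. Alimisis et al. [2] pair this condition with the step-size

$$\eta_k=\frac1{10H_0+20H_1(f(W^k)-f^*)},\tag{1}$$

which grows as the loss falls. They verify the condition for deep linear networks with balanced layers. Their convergence theorems for gradient descent (GD), however, assume it everywhere.

Two things are left unexplained. First, a finite step generally unbalances the layers, so the convergence theory does not apply to these networks. Second, the verification passes through the stronger bound $\|\nabla^2 f\|_2=O(1+f^{1-1/\ell})$. This suggests that the affine form is wasteful and that a much faster warm-up should be possible. Both points lead to one question:

*Which curvature–loss laws stay valid when GD uses them to choose its step-size?*

Our contributions are as follows.

1. We prove that (1) creates only a bounded imbalance, independently of the size of the initialization. This holds at every depth and width (Theorem 1).
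2. We prove that linear growth of the law is necessary, for scalar outputs and all non-isotropic inputs (Theorem 2).
3. We give a polynomial lower bound on the length of any stable warm-up in terms of the step-size it reaches (Theorem 3).
4. We obtain nearly matching iteration bounds, with and without warm-up, on a fixed network (Theorems 4 and 5).

## 2 Related Works

**Warm-up and generalized smoothness.** Loss-dependent curvature bounds are studied in [2, 10, 14, 15], and Lobanov [11] gives accelerated methods and lower bounds in the convex case. The lower bounds of [2] concern a constant step-size that must work for a whole function class. The lower bound of Liu et al. [10] for non-increasing schedules chooses the function after the schedule. We fix the network and its initialization first, and allow the schedule to depend on both.

**Convergence for linear networks.** Gradient flow conserves the imbalance between adjacent layers [3, 6]. The closest result to Theorem 1 is due to Nguegnang, Rauhut and Terstiege [13]. They keep the imbalance below $\delta$ by requiring every step-size to be $O(\delta/f(W^0))$. Theorem 1 replaces the *initial* loss by the *current* loss. Xu et al. [17] allow increasing step-sizes for two layers, with a starting value and growth rate that depend on the initialization.

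**Finite steps and balancedness.** One step changes the imbalance at second order [5, 6]. Large steps can reduce it [4, 7, 8, 16], and Kim and Lee [9] relate this re-balancing to warm-up. Our Lemma 2 extends the contraction identity known for two scalar factors (see [8]). Our lower bounds rest on the opposite effect: non-isotropic data create imbalance, and stable steps remove it only slowly. The potential in the proof of Theorem 1 is modelled on the normalized margin of Lyu and Li [12].

## 3 Self-Consistent Curvature Laws

Let $\ell\ge2$, $W=(W_1,\dots,W_\ell)$, and

$$f(W)=\|F(W)-Y\|^2,\qquad F(W)=W_1\cdots W_\ell X,\qquad \Sigma:=XX^\top\succ0 .$$

Unmarked norms are Euclidean or Frobenius. Define the sharpness and the imbalance by

$$\Lambda(W)=\|\nabla^2f(W)\|_2,\qquad D_i(W)=W_{i+1}W_{i+1}^\top-W_i^\top W_i,\qquad \delta(W)=\max_i\|D_i(W)\|_2 .$$

We call $W$ *balanced* if $\delta(W)=0$. A *run* is a sequence $W^{k+1}=W^k-\eta_k\nabla f(W^k)$ with $\eta_k>0$. We write $f_k,\Lambda_k$ for the values at $W^k$.

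**Definition 1.** A *law* is a non-decreasing function $\mathcal L:[0,\infty)\to(0,\infty)$. It is *self-consistent* if, from every balanced $W^0$, the run with $\eta_k=1/\mathcal L(f_k-f^*)$ satisfies $\Lambda_k\le\mathcal L(f_k-f^*)$ for all $k$.

We start with a case in which discretization is harmless. The first assertion below is implicit in [2].

**Proposition 1.** *There is a constant $C$ such that $\Lambda\le C(1+f)^{1-1/\ell}$ at all balanced points. If $\Sigma=I$ and $Y=0$, then GD preserves balancedness, so this sublinear law is self-consistent.*

### 3.1 Affine Laws Are Self-Consistent

**Theorem 1.** *Fix $\bar\delta\ge0$. There are constants $H_*,M,C$, depending only on $\bar\delta$, the architecture, $X$, and an upper bound on $\|Y\|$, with the following property. Let $H\ge H_*$, $\delta(W^0)\le\bar\delta$, and $\eta_k\le 1/(H(1+f_k))$ for all $k$. Then:*

*(i) $\delta(W^k)\le\delta(W^0)+C/H$ and $\Lambda_k\le C(1+f_k)^{1-1/\ell}$.*

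*(ii) $\eta_k\Lambda_k\le\frac12$ and $f_{k+1}\le f_k-\frac{\eta_k}2\|\nabla f(W^k)\|^2$.*

*(iii) If also $\eta_k\ge1/(H'(1+f_k))$ for some $H'$, then $f_k\le M$ for all $k\ge H'\|W^0\|^2$, and $W^k$ converges to a critical point.*

In particular, every law with $\mathcal L(x)\ge H_*(1+f^*+x)$ is self-consistent. Rule (1) is covered when

$$10H_0\ge H_*(1+f^*),\qquad 20H_1\ge H_*.\tag{2}$$

One pair $(H_0,H_1)$ therefore works for all balanced initializations.

The usual estimate bounds the change in imbalance by $\sum_k\|W^{k+1}-W^k\|^2$. Here it gives only $O(\log(2+f_0)/H)$, which would force $H$ to depend on the initialization. We remove the logarithm by showing that the radial part of a step creates no imbalance. The proof is in Appendix B.

### 3.2 No Law of Slower Growth Is Self-Consistent

From now on the output is scalar. Every balanced point then has the form

$$W_i=u\,z_{i-1}z_i^\top\quad(i<\ell),\qquad W_\ell=z_{\ell-1}v^\top,\tag{3}$$

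with $z_0=1$, unit vectors $z_i$, and $u=\|v\|$. Let $W(\sigma,\bar v)$ denote such a point with $u=\sigma$ and $v=\sigma\bar v$, where $\|\bar v\|=1$.

Fix any $\beta\in[1,2)$. A run is *stable* if $\eta_k\Lambda_k\le\beta$ for all $k$. Constants $c,C>0$ may depend on $\beta$, $\bar v$, the architecture and the data, but never on $\sigma$. In the lower bounds they are uniform over the step-sizes.

**Theorem 2.** *Let $\bar v$ be a unit vector that is not an eigenvector of $\Sigma$, and let $\mathcal L$ be a law. Suppose that the run from $W(\sigma,\bar v)$ with $\eta_k=1/\mathcal L(f_k-f^*)$ is stable for all large $\sigma$. Then*

$$\liminf_{x\to\infty}\mathcal L(x)/x>0 .$$

Thus, whenever $\Sigma$ is not a multiple of the identity, **the smallest growth order of a self-consistent law is exactly linear, at every depth**. The proof is in Appendix D.

## 4 Theoretical Analysis of Step-size Schedules

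### 4.1 Notation and Assumptions

Write $y=Y^\top$, $w^*=\Sigma^{-1}Xy$, and $\Delta=f_0-f^*\asymp\sigma^{2\ell}$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j$. A run is *monotone* if its loss never increases. All results in this section are for sufficiently large $\sigma$.

**Assumption 1.** We have $d\ge3$, $\lambda_1<\lambda_2$, and $\langle w^*,e_j\rangle>0$ for all $j$. The initialization is $W(\sigma,\bar v)$ with $\bar v=(e_1+e_2)/\sqrt2$.

For $d\ge3$, generic data satisfy these conditions once the signs of the $e_j$ are chosen. Set

$$\theta=\min\{1/\ell,\ 2\lambda_2/\lambda_d\}.$$

### 4.2 Lower Bounds

**Theorem 3.** *Let $\bar v$ be a unit vector that is not an eigenvector of $\Sigma$, and fix a sufficiently large $M$. If a stable run from $W(\sigma,\bar v)$ first reaches $f\le M$ at iteration $\tau$, then*

$$\tau\ge c\,\big(\sigma^2\eta_\tau^{\ell-1}\big)^{1-1/\ell}.$$

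*Under Assumption 1, the exponent $1-1/\ell$ can be replaced by $1-\theta$.*

Theorem 1 reaches a constant step-size in $O(\sigma^2)$ iterations. This is nearly optimal for deep networks or ill-conditioned data.

**Theorem 4.** *Under Assumption 1, there is $\varepsilon_0>0$, depending only on the data, with the following property. Let a stable, monotone run first reach $f-f^*\le\varepsilon_0$ at iteration $K$.*

*(i) If the step-sizes are non-increasing, then $K\ge c\Delta$.*

*(ii) For arbitrary step-sizes, $K\ge c\Delta^{(1-\theta)/(2\ell-1)}$.*

The initial sharpness is only of order $\Delta^{1-1/\ell}$, so it does not account for (i). A step-size larger than $1/\Delta$ leaves an imbalance that cancels its advantage later. The proofs are in Appendix D.

### 4.3 Convergence with and without Warm-up

**Theorem 5.** *Under Assumption 1, for $0<\varepsilon\le1$, each schedule below gives a stable, monotone run that reaches $f-f^*\le\varepsilon$ within the stated number of iterations. Here $H_*$ and $M$ come from Theorem 1.*

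*(i) The constant step-size $1/(H_*(1+f_0))$ needs $O(\Delta\log(\Delta/\varepsilon))$.*

*(ii) Rule (1), with fixed constants satisfying (2), needs $O(\Delta^{1/\ell}+\log(1/\varepsilon))$.*

*(iii) Let $R=\sigma^{(\ell-1)/(2\ell-1)}$, and let $\kappa>0$ be a sufficiently small constant. The schedule*

$$\eta_k=\begin{cases}\dfrac{R^2}{H_*(R^{2\ell}+f_k)}&\text{if }f_k>MR^{2\ell},\\[3mm] \dfrac{\kappa\|W_1^k\|^2}{\|W_1^k\cdots W_\ell^k\|^2}&\text{otherwise}\end{cases}$$

*needs $O(\Delta^{1/(2\ell-1)}\log(\Delta/\varepsilon))$.*

At fixed accuracy, part (i) matches Theorem 4(i) up to a logarithm. Since $\theta\to0$ as $\lambda_2/\lambda_d\to0$, no exponent below $1/(2\ell-1)$ is valid for all data. The proof is in Appendix E.

## 5 Conclusion, Limitations, and Future Work

For balanced linear networks, an affine function of the loss overestimates the curvature. It nevertheless has exactly the growth that GD needs in order to stay near the balanced set, where the curvature is controlled.

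Our results concern full-batch GD on linear networks, and the constants are not explicit. The lower bounds are asymptotic in the initialization scale and exclude runs that reach the edge of stability. Theorems 2 and 3 hold for almost every balanced direction on non-isotropic data, whereas Theorem 4 uses a particular one. The best exponent for a fixed dataset, and the extension to nonlinear networks, remain open.

---

# Appendix

We often drop the iteration index and mark the next iterate by $+$.

## A Useful Lemmas

Appendices A and B allow any output dimension. Put

$$g=1+f,\qquad N=1+\|W\|^2,\qquad G=\nabla f(W),\qquad \Omega=\{W:\delta(W)\le\bar\delta+1\}.$$

**Lemma 1.** *For all $W$, we have $g\le CN^\ell$, $\|G\|\le CN^{\ell-1/2}$ and $\Lambda\le CN^{\ell-1}$. On $\Omega$, also $N^\ell\le Cg$.*

*Proof.* The first three bounds hold because $f$ is a polynomial of degree $2\ell$. At a balanced point, induction on $i$ gives

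$$(W_1\cdots W_i)^\top(W_1\cdots W_i)=(W_i^\top W_i)^i.\tag{4}$$

If in addition $F(W)=0$, then $\Sigma\succ0$ and (4) force $W_\ell=0$. All layers have the same norm, so $W=0$.

Thus $\|F(W)\|^2+\delta(W)^\ell$ is continuous, homogeneous of degree $2\ell$, and positive on the unit sphere. It is therefore at least $c\|W\|^{2\ell}$. Now use $\|F\|^2\le2f+2\|Y\|^2$. ∎

**Lemma 2.** *For every $a\in\mathbb R$,*

$$D_i(W-\eta G)=(1-\eta^2a^2)D_i(W)+\eta^2D_i(G-aW).$$

*If $|\eta a|\le1$, then $\delta(W_+)\le\delta(W)+\eta^2\|G-aW\|^2$.*

*Proof.* The chain rule gives $W_i^\top G_i=G_{i+1}W_{i+1}^\top$. Hence the cross terms cancel in both expansions

$$D_i(W-\eta G)=D_i(W)+\eta^2D_i(G),\qquad D_i(G-aW)=D_i(G)+a^2D_i(W).$$

Eliminate $D_i(G)$, and use $\|D_i(Z)\|_2\le\|Z\|^2$. ∎

*Proof of Proposition 1.* The curvature bound follows from Lemma 1. Suppose $\Sigma=I$, $Y=0$ and $W$ is balanced. Then (4) and its analogue for the last layers give $G_i=2W_i(W_i^\top W_i)^{\ell-1}$. Hence $D_i(G)=0$, and Lemma 2 with $a=0$ shows that $W_+$ is balanced. ∎

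## B Proof of Theorem 1

Constants in this section do not depend on $H$. We take $H_*\ge1$ sufficiently large.

**Descent.** Let $W\in\Omega$. Lemma 1 gives

$$\eta\|G\|\le\frac{C}{H\sqrt N}\le\frac14 .\tag{5}$$

Along $[W,W_+]$, the quantity $N$ at most triples, so the sharpness there is at most $Cg/N$. Consequently $\eta\Lambda\le\frac12$, and

$$f_+\le f-\eta\|G\|^2\Big(1-\frac C{HN}\Big)\le f-\frac\eta2\|G\|^2.\tag{6}$$

**Large loss.** Euler's identity gives

$$\langle G,W\rangle=2\ell\langle F-Y,F\rangle\ge2\ell g-C\sqrt g.\tag{7}$$

Choose $M$ so that $f>M$ implies $\langle G,W\rangle\ge g$, and hence $\|G\|^2\ge g^2/N$. For such $W\in\Omega$, set

$$a=2\ell g/N,\qquad Z=G-aW.$$

Then $\eta a\le2\ell/H\le1$, and (7) gives $\langle W,Z\rangle\ge-C\sqrt g$.

Consider the potential $\Psi=\log g-\ell\log N$. By Lemma 1, $|\Psi|\le C$ on $\Omega$. We have $N_+\ge N(1-x)$, where $x=2\eta\langle G,W\rangle/N$ lies in $[0,\frac12]$ by (5). Using $-\log(1-x)\le x+x^2$, the first inequality in (6), and $\eta\le1/g$, we obtain

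$$\Psi_+-\Psi\le-\frac\eta g\langle G,Z\rangle+\frac{C\eta\|G\|^2}{gN}
\le-\frac\eta g\|Z\|^2+\frac{C\eta\sqrt g}{N}+\frac{C\eta\|G\|^2}{gN}.$$

Now $\sqrt g/N\le\|G\|^2g^{-3/2}$, $N\ge cg^{1/\ell}$, and $\eta\|G\|^2\le2(g-g_+)$. Since $\ell\ge2$, it follows that

$$H\eta^2\|Z\|^2\le\frac\eta g\|Z\|^2\le\Psi-\Psi_++C\int_{g_+}^g x^{-1-1/\ell}\,dx.\tag{8}$$

**Small loss.** If $f\le M$, take $a=0$ and $Z=G$. Then (6) gives

$$H\eta^2\|Z\|^2\le2(f-f_+).\tag{9}$$

**Induction.** Suppose $W^0,\dots,W^k\in\Omega$. By (6), the large-loss steps precede the small-loss steps. Summing (8) and (9) gives $\sum_{j<k}\eta_j^2\|Z_j\|^2\le C/H$. The remaining term $\eta_k^2\|Z_k\|^2$ is at most $C/H^2$, by (5) and the definition of $a$. Lemma 2 now yields

$$\delta(W^{k+1})\le\delta(W^0)+C/H\le\bar\delta+1 .$$

So the run stays in $\Omega$, which proves (i) and (ii).

**Convergence.** By (5) and Lemma 1, $\eta\|G\|^2\le g$. While $f>M$, therefore,

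$$\|W_+\|^2\le\|W\|^2-\eta g\le\|W\|^2-1/H'.$$

This gives the iteration bound.

We use Theorem 3.2 of [1]. It states that a bounded sequence converges if $f$ is analytic, $f_k-f_{k+1}\ge c\|\nabla f(W^k)\|\,\|W^{k+1}-W^k\|$, and $f_{k+1}=f_k$ implies $W^{k+1}=W^k$. These conditions follow from (6) and Lemma 1. The limit is critical because $\eta_k\ge1/(H'(1+f_0))$. ∎

## C Dynamics with a Scalar Output

At a point of the form (3), regard $F$ as a column vector and put

$$P=u^{\ell-1},\quad w=Pv,\quad F=X^\top w,\quad b=2\langle F-y,F\rangle,\quad D=\|v\|^2-u^2.$$

Then $f-f^*=(w-w^*)^\top\Sigma(w-w^*)$ and $\delta=|D|$. The layer gradients are

$$G_i=2u^{\ell-2}\langle F-y,X^\top v\rangle\, z_{i-1}z_i^\top\quad(i<\ell),\qquad G_\ell=z_{\ell-1}\big(2PX(F-y)\big)^\top .$$

Hence GD preserves the form (3), although not the equality $u=\|v\|$. With $t=2\eta P^2$,

$$v_+=(I-t\Sigma)v+2\eta P\Sigma w^*.\tag{10}$$

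When $u\neq0$ and $v\ne0$, define

$$s=\frac{\eta b}{u^2},\qquad r=\frac{\eta b}{\|v\|^2},\qquad q=\frac{u^2}{\|v\|^2}=\|w\|^{2/(\ell-1)}\|v\|^{-p},\qquad p=\frac{2\ell}{\ell-1}.$$

Then $v_+=(1-r)v+\xi$ with $\xi\perp v$, so

$$u_+=(1-s)u,\qquad \|v_+\|^2=(1-r)^2\|v\|^2+\|\xi\|^2,\qquad D_+=(1-rs)D+\|\xi\|^2.\tag{11}$$

Let $E_i$ be the unit direction that rescales layer $i$. Multilinearity of $F$ gives

$$\nabla^2f[E_i,E_j]=\frac{2\|F\|^2+b\,\mathbf 1_{i\ne j}}{\|W_i\|\|W_j\|}.\tag{12}$$

The Hessian block in $v$ is $2P^2\Sigma$, so

$$t\lambda_d\le\eta\Lambda.\tag{13}$$

If $\ell=2$, the second derivative in the first layer gives $\Lambda\ge2\lambda_1\|v\|^2$, also when $u=0$.

## D Lower Bounds

### D.1 Creation and Persistence of Imbalance

Consider a stable run from $W(\sigma,\bar v)$, where $\bar v$ is not an eigenvector. Let $\alpha=(2+\beta)/2$. As $f\to\infty$, we have $b/f\to2$ and $\|F\|^2/f\to1$. Fix any $M\ge1+f^*$ large enough that $f>M$ implies

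$$\alpha f\le b\le2(\alpha/\beta)\|F\|^2,\qquad f/2\le\|F\|^2\le\min\{b,2f\}.$$

Constants may now depend on $M$. Let $\tau$ be the first index with $f\le M$. Let $\nu\le\tau$ be the first index with $f\le M$ or $q<\alpha/2$.

For $k<\tau$, testing (12) on the direction $\sum_iE_i/\|W_i\|$ gives $\Lambda\ge2\|F\|^2\sum_i\|W_i\|^{-2}$. Stability then implies

$$(\ell-1)s+r\le\alpha<2.\tag{14}$$

Thus $rs<1$, and (11) gives $D\ge0$ by induction. It follows that

$$0<r\le s,\qquad r\le\alpha/2,\qquad |1-s|\le1-r.\tag{15}$$

By (13), also

$$\|v_+\|^2\le\|v\|^2-2\eta b+2\eta t\lambda_df\le\|v\|^2-2(\alpha-\beta)\eta M.\tag{16}$$

Hence $|u_k|\le\|v_k\|\le\sigma$ and $f_k\le C_1\sigma^{2\ell}$ for $k\le\tau$.

For $k<\nu$, we have $\alpha/2\le q\le1$ and $r=qs$, so

$$s_k\le\gamma_0:=\frac{\alpha}{\ell-1+\alpha/2}<\frac2\ell,\qquad u_k>0,\qquad b_k\asymp f_k\asymp u_k^{2\ell}.\tag{17}$$

**Lemma 3.** *Suppose $\tau<\infty$, and put $B=\|v_\tau\|$. For large $\sigma$:*

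*(a) If $s_k\le\gamma\le1$ for all $k<\nu$, then*

$$B^{2-\gamma}\ge c\,\sigma^{-\gamma}\max\Big\{\frac{\sigma^2}{\tau},\ \sigma^{2\ell}\min_{k<\tau}\eta_k\Big\}.$$

*(b) If $\sum_{k<\nu}s_k^2\le S$, then $B^2\ge c_S\,\sigma^{2\ell}\min_{k<\tau}\eta_k$.*

*(c) $\Lambda_\tau\ge cB^{2/(\ell-1)}$.*

*Proof.* **Creation.** As $\sigma\to\infty$, the function $U\mapsto\sigma^{-2\ell}f(\sigma U)$ converges to $\|F(U)\|^2$, locally uniformly with its derivatives. At $U=W(1,\bar v)$, the gradient of the limit satisfies

$$\|G_\ell\|^2-\|G_1\|^2=4\big(\|\Sigma\bar v\|^2-(\bar v^\top\Sigma\bar v)^2\big)>0 .$$

By continuity there is $\rho>0$ such that, for large $\sigma$ and $\|W-W^0\|\le\rho\sigma$,

$$\|G_\ell\|^2-\|G_1\|^2\ge c\|G\|^2,\qquad\|G\|\ge c\sigma^{2\ell-1},\qquad q\ge\alpha/2,\qquad f>M.$$

Let $J\le\nu$ be the first exit time from this ball. Since $D_+-D=\eta^2(\|G_\ell\|^2-\|G_1\|^2)$, we have $D_J\ge c\sum_{k<J}\|W^{k+1}-W^k\|^2$. These $J$ steps have total length at least $\rho\sigma$, and step $k$ has length at least $c\eta_k\sigma^{2\ell-1}$. Using Cauchy–Schwarz for the first bound, we get

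$$D_J\ge c\max\Big\{\frac{\sigma^2}{\tau},\ \sigma^{2\ell}\min_{k<\tau}\eta_k\Big\}.\tag{18}$$

**Persistence.** Let $0<\omega<2$ and $k<\tau$. We claim that $D/\|v\|^\omega$ does not decrease at step $k$ if

$$(1-r)^\omega\le1-rs.\tag{19}$$

By (11), its next value is $(A+x)/(A'+x)^{\omega/2}$, where $x=\|\xi\|^2$, $A=(1-rs)D\ge0$ and $A'=(1-r)^2\|v\|^2$. Since $A'-A=u_+^2\ge0$, this expression is non-decreasing in $x$. Setting $x=0$ proves the claim.

Bernoulli's inequality gives (19) for $\omega=\gamma$ whenever $s\le\gamma\le1$. For $\omega=\alpha$ it always holds, because (14) gives

$$(1-r)^\alpha\le(1-r)\big(1-(\alpha-1)r\big)\le1-r(\alpha-r)\le1-rs.$$

If $\nu<\tau$, then $D_\nu\ge(1-\alpha/2)\|v_\nu\|^2$, and so

$$B^{2-\alpha}\ge D_\tau/B^\alpha\ge(1-\alpha/2)\|v_\nu\|^{2-\alpha}.$$

Thus $B\ge c\|v_\nu\|$ in all cases.

For (a), combine (18) with $\|v_\nu\|^{2-\gamma}\ge D_\nu/\|v_\nu\|^\gamma\ge D_J/\sigma^\gamma$.

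For (b), use $r_k\le s_k\le\gamma_0<1$ in (11) to get

$$\|v_\nu\|^2\ge D_\nu\ge D_J\prod_{k<\nu}(1-s_k^2)\ge D_J\,e^{-S/(1-\gamma_0^2)}.$$

**Sharpness.** For $\ell=2$, part (c) was noted in Appendix C. For $\ell\ge3$, (14) gives $s,r\le\alpha/2$ at step $\tau-1$. Hence $\|w_\tau\|\ge(1-\alpha/2)^\ell\|w_{\tau-1}\|\ge c$. By (12),

$$\Lambda_\tau\ge2\lambda_1\|w_\tau\|^2/u_\tau^2=2\lambda_1\|w_\tau\|^{2-2/(\ell-1)}B^{2/(\ell-1)}.\qquad∎$$

### D.2 Proof of Theorem 2

Here constants may also depend on $\mathcal L$. Before time $\tau$, we have $\eta_k\ge1/\mathcal L(C_1\sigma^{2\ell})$, so (16) forces $\tau<\infty$. Stability gives $\Lambda_\tau\le\beta\mathcal L(M)$. Lemma 3(c) therefore gives $B\le C$.

By (17), Lemma 3(a) applies with $\gamma=1$. It yields $\mathcal L(C_1\sigma^{2\ell})\ge c\sigma^{2\ell-1}$ for all large $\sigma$. Since $\mathcal L\ge\mathcal L(0)>0$,

$$\mathcal L(x)\ge c(1+x)^{1-1/(2\ell)}\qquad\text{for all }x\ge0 .$$

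We now apply this bound to the same runs. For $k<\nu$, it gives $s_k\le Cf_k^{1/(2\ell)}/u_k^2\le C/u_k$ by (17). Hence

$$\sum_{k<\nu}s_k^2\le C\sum_{k<\nu}\frac{s_k}{u_k}\le C\sum_{k<\nu}\Big(\frac1{u_{k+1}}-\frac1{u_k}\Big)\le\frac C{u_\nu}\le C.$$

The last step uses $u_\nu\ge(1-\gamma_0)u_{\nu-1}\ge c$. Lemma 3(b) now gives $\mathcal L(C_1\sigma^{2\ell})\ge c\sigma^{2\ell}$ for all large $\sigma$. ∎

### D.3 Proof of Theorem 3

Write $\hat v=v/\|v\|$. Let $\Pi$ be the orthogonal projection onto the span of $e_3,\dots,e_d$.

**Lemma 4.** *Under Assumption 1, $\|\Pi\hat v_k\|\le C/\sqrt M$ for all $k\le\tau$, with $C$ independent of $M$. If $M$ is large enough, then $s_k\le2\theta$ for all $k<\nu$.*

*Proof.* For $k<\tau$, we have $\eta P^2=r\|w\|^2/b\le r/\lambda_1$. Also $\|I-t\Sigma\|_2\le1$ by (13). With $C_0=2\|\Sigma w^*\|/\lambda_1$, equation (10) gives

$$|P|\,\|\Pi v_+\|\le\|\Pi w\|+C_0r.\tag{20}$$

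By (15), $|P_+|\le(1-r)|P|$. Since $\Pi w_0=0$, induction gives $\|\Pi w_k\|\le C_0$.

Now divide (20) by $|P|\|v_+\|\ge(1-\alpha/2)\|w\|$, and use $\|w\|^2\ge M/(2\lambda_d)$. This proves the first claim.

For large $M$, it follows that $\hat v^\top\Sigma\hat v\le2\lambda_2$. Thus

$$r\le(\alpha/\beta)\,t\,\hat v^\top\Sigma\hat v\le2\alpha\lambda_2/\lambda_d.$$

For $k<\nu$, this gives $s=r/q\le4\lambda_2/\lambda_d$. Combine it with (17). ∎

Lemma 3(a) gives

$$\tau\ge c(\sigma/B)^{2-\gamma},\tag{21}$$

with $\gamma=2/\ell$ in general, and with $\gamma=2\theta$ under Assumption 1. Lemma 3(c) and stability give $B^2\le C\eta_\tau^{-(\ell-1)}$. Theorem 3 follows. ∎

### D.4 Proof of Theorem 4

After time $\tau$, the vector $v$ still has to turn towards $\pm w^*$. We show that the imbalance makes this slow.

Let $\phi(v)=\min_\pm\|\hat v\pm\hat w^*\|$. Choose $0<\phi_0\le\|\Pi\hat w^*\|/6$ so small that

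$$\phi(v)\le3\phi_0\quad\Longrightarrow\quad|\langle\hat v,\Sigma w^*\rangle|\ge c.\tag{22}$$

Choose $\varepsilon_0\le1$ so that $f-f^*\le\varepsilon_0$ implies $w\neq0$ and $\phi(v)\le\phi_0$. Finally, take $M$ large enough for Lemma 4 and for $\|\Pi\hat v_\tau\|\le\|\Pi\hat w^*\|/2$. Then $\phi(v_\tau)\ge3\phi_0$, so $K>\tau$.

For $k\ge\tau$, monotonicity gives $f\le M$ and $\|w\|\le C$. Therefore

$$\zeta:=\frac{\|v_+-v\|}{\|v\|}\le\frac{C\eta\|w\|}{\|v\|^2},\qquad|\phi(v_+)-\phi(v)|\le2\zeta.\tag{23}$$

**Claim.** Let $T\ge1$. Suppose that the following hold whenever $\tau\le k<K$ and $\|v_k\|\ge B/2$:

- (A) $\|v_{k+1}\|\ge(1-C/T)\|v_k\|$;
- (B) $\zeta_k\le C/\sqrt T$;
- (C) $\zeta_k\le C/T$ if $\phi(v_k)\le3\phi_0$.

Then $K-\tau\ge cT$.

The claim is trivial for bounded $T$, so let $T$ be large. We may assume $K-\tau\le T/(2C)$. Then (A) keeps $\|v_k\|\ge B/2$ until time $K$. Let $j\in[\tau,K)$ be the last index with $\phi(v_j)\ge3\phi_0$. By (B), $\phi(v_{j+1})\ge2\phi_0$. By (C), reaching $\phi\le\phi_0$ takes at least $\phi_0T/(2C)$ further steps. This proves the claim.

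Note that the single bound $\zeta_k\le C/T$ implies all three conditions.

**Non-increasing step-sizes.** By (13), $\eta_k\le\eta_0\le C\sigma^{2-2\ell}$. For $k<\nu$, (17) then gives $s_k\le C(u_k/\sigma)^{2\ell-2}\le Cu_k/\sigma$. Hence

$$\sum_{k<\nu}s_k^2\le\frac C\sigma\sum_{k<\nu}(u_k-u_{k+1})\le C.$$

Lemma 3(b) gives $\eta_k\le CB^2\sigma^{-2\ell}$ for all $k\ge\tau$. By (23), $\zeta_k\le C\sigma^{-2\ell}$ while $\|v_k\|\ge B/2$. The claim with $T=\sigma^{2\ell}$ proves (i).

**Arbitrary step-sizes.** We show that $K-\tau\ge cB^p$. We may assume $B\ge1$, and we apply the claim with $T=B^p$.

If $\ell=2$, then $\eta\le C/\|v\|^2$. So (23) gives $\zeta\le CB^{-4}=C/T$.

Now let $\ell\ge3$. Before time $K$ we have $u\ne0$, since otherwise the gradient vanishes and the run never moves again. While $\|v\|\ge B/2$, we have $q\le C/T$. The entries $(1,1)$ and $(1,2)$ of (12) give $\|F\|^2,|b|\le2\Lambda u^2$. Since $\langle F,y\rangle=\|F\|^2-b/2$, stability implies

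$$\eta\|F\|^2+\eta|b|+\eta|\langle F,y\rangle|\le Cu^2.\tag{24}$$

This gives $|r|\le Cq$, so (A) follows from (11).

If $\phi(v)\le3\phi_0$, then $\|w\|\le C|\langle F,y\rangle|$ by (22). Thus (23) and (24) give $\zeta\le Cq$, which is (C).

Finally, the mixed Hessian block between $E_1$ and $v$ is $2PX(2F-y)/|u|$. Its norm is at most $\Lambda$, so

$$\|v_+-v\|\le\eta\Lambda|u|+2\eta|P|\|XF\|\le2|u|+C\eta\|F\|^2/\|v\|.$$

By (24), $\zeta\le2\sqrt q+Cq$, which gives (B).

Together with (21), we obtain

$$K\ge c\max\{(\sigma/B)^{2-2\theta},\ B^p\}.$$

If $B\ge\sigma^{(\ell-1)/(2\ell-1)}$, the second term is at least $\sigma^{2\ell/(2\ell-1)}$. Otherwise, the first is at least $\sigma^{2\ell(1-\theta)/(2\ell-1)}$. Since $\Delta\asymp\sigma^{2\ell}$, this proves (ii). ∎

## E Proof of Theorem 5

We first show that the runs stay away from the origin.

**Lemma 5.** *Under Assumption 1, suppose $\eta_j\Lambda_j\le\frac12$ for all $j<k$. Then $u_k>0$, $D_k\ge0$ and $\|w_k\|\ge c$, where $c$ depends only on $\ell$ and the data.*

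*Proof.* We argue by induction, and show also that $v$ has non-negative coordinates in the basis $(e_j)$. By (10) and (13), this property is preserved while $u>0$. It implies

$$\langle F,y\rangle=\langle w,\Sigma w^*\rangle\ge c\|w\|.$$

Thus $b\le2\|F\|^2$, and the diagonal entries of (12) give $r,s\le\frac12$. In particular $u_+>0$. By (11),

$$\|w_+\|\ge(1-s)^{\ell-1}(1-r)\|w\|.$$

If $b\le0$, then $\|w_+\|\ge\|w\|$. If $b>0$, then $\|F\|^2>\langle F,y\rangle$ forces $\|w\|\ge c$, and $\|w_+\|\ge2^{-\ell}\|w\|$. This proves the lower bound on $\|w\|$.

The entries $(1,1)$, $(\ell,\ell)$ and $(1,\ell)$ of (12) give $|b|/(u\|v\|)\le2\Lambda$. Hence $rs\le1$, and (11) preserves $D\ge0$. ∎

We also have $\|G\|^2\ge4P^2\|\Sigma(w-w^*)\|^2\ge4\lambda_1P^2(f-f^*)$. Every step with $f_+\le f-\frac\eta2\|G\|^2$ therefore satisfies

$$f_+-f^*\le(1-2\lambda_1\eta P^2)(f-f^*).\tag{25}$$

**Parts (i) and (ii).** Theorem 1 applies to both schedules. For the constant one, its hypothesis follows inductively from descent. Thus $D\le C$. Lemma 5 gives $u^{2\ell-2}(u^2+D)=\|w\|^2\ge c$, so $P\ge c$.

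Part (i) now follows from (25). Under rule (1), Theorem 1(iii) gives $f\le M$ after $O(\sigma^2)=O(\Delta^{1/\ell})$ steps. From then on $\eta\ge c$, and (25) proves (ii).

**Part (iii), first stage.** Put $\tilde W=W/R$ and $\tilde f(\tilde W)=\|F(\tilde W)-y/R^\ell\|^2$. The first stage is GD on $\tilde f$ with step-size $1/(H_*(1+\tilde f))$. Since $R\ge1$, Theorem 1 applies with the same constants. The stage lasts $O(\sigma^2/R^2)$ steps, satisfies $\eta\Lambda\le\frac12$, and ends with

$$f\le MR^{2\ell},\qquad D\le CR^2.$$

**Part (iii), second stage.** Now $\eta=\kappa u^2/\|w\|^2$. Assume inductively that all earlier steps satisfy $\eta\Lambda\le\frac12$. By Lemma 5, $u\le\|v\|$ and $1+f\asymp\|w\|^2$, with constants independent of $\kappa$.

We have $\|G_i\|\le C\|w\|^2/\|W_i\|$. For small $\kappa$, the step therefore moves layer $i$ by at most $\|W_i\|$. Along the step, Hessian block $(i,j)$ has norm at most

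$$\frac{C\|w\|^2}{\|W_i\|\|W_j\|}\le\frac{C\|w\|^2}{u^2}.$$

For small $\kappa$, this gives $\eta\Lambda\le\frac12$ and $f_+\le f-\frac\eta2\|G\|^2$, which closes the induction.

Since $u^\ell\le\|w\|$, we have $\eta\le C(1+f)^{1/\ell-1}$. Consequently

$$D_+-D\le\eta^2\|G\|^2\le2\eta(f-f_+)\le C\int_{f_+}^f(1+x)^{1/\ell-1}\,dx.$$

Summing gives $D\le CR^2$ throughout the second stage. Also $u^2\le\|w\|^{2/\ell}\le CR^2$, so $\|v\|\le CR$. By Lemma 5,

$$\eta P^2=\kappa q\ge cR^{-p}.$$

By (25), the second stage takes $O(R^p\log(\Delta/\varepsilon))$ steps. Our choice of $R$ gives

$$\sigma^2/R^2=R^p=\sigma^{2\ell/(2\ell-1)}\asymp\Delta^{1/(2\ell-1)},$$

which proves (iii). ∎
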